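# Sensing Lower Bounds for Unsupervised Learning with Scale Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry can make a signal model learnable from a single incomplete measurement operator. Tachella, Chen and Davies showed that $m>2k+2$ generic measurements identify a shift-invariant model of dimension $k$, whatever the number of pixels $n$. They proposed extending their theory to semigroups in order to cover scale invariance. We show that no comparable theorem holds for the semigroup of dyadic zooms. Generic operators identify every $k$-dimensional scale-invariant image model if and only if $m>3n/4+k$, although a designed operator needs only $10k+6$ rows. Gaussian operators with $m\le c_kn^{1-2/k}$ rows fail, with high probability, for all models of dimension $k>2$ that contain an interval of constant images. When the competing models are only required to have finite energy, we locate a sharp Gaussian transition at $m=n/\log_4 n$.

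## 1 Introduction

Many imaging systems never observe a scene $x$ directly. They record

$$y=Ax\in\mathbb R^m,$$

where $m$ is smaller than the number of pixels $n$. The set $\mathcal X$ of possible scenes must then be learned from the measurement set $A\mathcal X$.

Tachella, Chen and Davies [2023] proved that this is possible when $\mathcal X$ has dimension $k$ and is invariant to a compact cyclic group. Almost every operator with $m>2k+\max_jc_j+1$ rows works, where the $c_j$ are the multiplicities of the action. The number $\max_j c_j$ is also the number of rows required by their necessary *rank condition*, which asks that the virtual operators $AT_g$ have no common null vector. Identification therefore costs only $O(k)$ rows more than the rank condition. Their paper closes by proposing an extension to semigroups, with invariance to scale as the example.

We study this question for dyadic zooms. A scene is an element of $\mathcal H=L^2([0,1)^2)$. The four maps

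$$(T_ix)(\xi)=x\big((\xi+e_i)/2\big),\qquad e_i\in\{0,1\}^2,$$

enlarge one quadrant to the full field of view. For a word $w=i_1\cdots i_j$ of length $|w|=j$, put $T_w=T_{i_j}\cdots T_{i_1}$. A model is *invariant* if $T_i\mathcal X\subseteq\mathcal X$ for all $i$. Write $\mathbf 1$ for the constant scene. As with shifts, one row is enough for the rank condition:

**Proposition 1** (cf. Filippov and Oswald, 1995). *Let $A$ be a bounded linear operator with $A\mathbf 1\ne0$. If $AT_wx=0$ for all $w$, then $x=0$.*

*Proof.* By Lebesgue differentiation, for almost every $\xi$ the zooms onto the dyadic squares containing $\xi$ converge in $\mathcal H$ to $x(\xi)\mathbf 1$. Hence $x(\xi)A\mathbf 1=0$ almost everywhere. ∎

One would thus expect $O(k)$ generic measurements to suffice. We show that they do not. Each zoom exposes detail that was previously smaller than a pixel, and this detail can cancel the evidence that a scene lies outside the model. The cancelling detail can decay so fast that the wrong model is still $k$-dimensional.

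### 1.1 Summary of Contributions

- **Generic operators.** The exact condition for identifying all $k$-dimensional invariant models is $m>3n/4+k$. Below this threshold, almost every operator confuses one explicit model with another of the same dimension (Theorem 3).
- **Designed operators.** A structured operator with $10k+6$ rows identifies any given model (Proposition 2). The gap between generic and designed sensing is therefore of order $n/k$.
- **Gaussian operators.** The obstruction is not confined to special models.
  - For $k>2$ and $m\le c_kn^{1-2/k}$, every model containing an interval of constants is confused with another $k$-dimensional model (Theorem 4).
  - Among finite-energy models, identification has a sharp transition at $n/\log_4n$. With prior smoothness $0<s<1$, the transition is an explicit multiple of $n^{1-s}$ (Theorem 5).

### 1.2 Related Work

**Model Identification.** We use the notions of identifiability and inferred set from Tachella et al. [2023]; see also the survey by Tachella and Davies [2026]. Their sensing theorem concerns compact groups acting on $\mathbb R^n$, and continuous signals are reduced to this case by an equivariant sampling map. Zooms admit no such reduction. By Proposition 1, a sampling map of finite rank that does not annihilate $\mathbf 1$ cannot have an invariant nullspace.

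**Scale-Equivariant Imaging.** The closest result is Theorem 2 of Scanvic et al. [2023]. It identifies a dilation-invariant set of images on the whole plane, up to any fixed frequency, from its convolution with a filter of nonzero mean. Each observation there is an entire function, so the number of measurements does not arise. We consider a finite field of view and finitely many measurements.

**Dilates and Translates.** For the model of constant scenes, identification is a completeness problem for dyadic dilates and translates of finitely many mean-zero functions. Such systems are studied by Astashkin and Terekhin [2020], and the problem is a form of cyclicity in the full Fock space [Jury et al., 2020]. A qualitative relative of our failure on open sets is the infinite stable rank of the noncommutative disc algebra [Davidson et al., 2008]. We use none of these results, and we know of no earlier measurement thresholds for this problem.

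## 2 Scale Invariance Preliminaries

Let $\mathcal V_\ell$ be the space of scenes that are constant on dyadic squares of side $2^{-\ell}$, and let $P_\ell$ be the orthogonal projection onto it. Then $T_iP_{\ell+1}=P_\ell T_i$.

The sensor has $n=4^h$ pixels, and we write $P=P_h$ and $Q=P_{h-1}$. An operator $A\in\mathbb R^{m\times n}$ acts on the coordinates of $Px$ in an orthonormal basis of $\mathcal V_h$. The choice of basis affects neither Lebesgue measure nor the standard Gaussian measure on operators.

We use two assumptions on the model:

- **A1.** $\mathcal X$ is closed and invariant, and its bounded subsets have upper box-counting dimension at most $k$ in $\mathcal H$. We denote this class by $\mathcal C_k$.
- **A2.** $\mathcal X$ contains $b\mathbf 1$ for all $b$ in some open interval.

The dimension condition covers both the bounded and the conic models of Tachella et al. [2023]. Assumption A2 is mild. By the proof of Proposition 1, it holds for every closed invariant set that contains a nonconstant continuous scene or is a nonzero cone.

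**Model Identification.** The operator $A$ *identifies $\mathcal X$ within a class* if every $\mathcal X'$ in that class with $A\mathcal X'=A\mathcal X$ satisfies $P\mathcal X'=P\mathcal X$. Thus we only ask to learn the model at the resolution of the sensor.

The inferred set is

$$\hat{\mathcal X}=\{v\in\mathcal H:\ AT_wv\in A\mathcal X\text{ for all }w\}.$$

It contains every invariant set with the same measurements as $\mathcal X$. Conversely, if $v\in\hat{\mathcal X}$, then

$$\mathcal X'=\mathcal X\cup\{T_wv:\ w\text{ a word}\}\tag{1}$$

is invariant and $A\mathcal X'=A\mathcal X$.

Given $v\in\hat{\mathcal X}$, choose $x_w\in\mathcal X$ with $AT_wv=Ax_w$. The *residuals* $u_w=P(T_wv-x_w)$ lie in $\ker A$ and satisfy

$$T_iP_{\ell+1}u_w=P_\ell\,(u_{wi}+x_{wi}-T_ix_w),\qquad 0\le\ell<h.\tag{2}$$

To prove identification, it suffices to show that $u_\emptyset=0$ for every $v$ in a competing model and every choice of the $x_w$. This gives both inclusions between $P\mathcal X'$ and $P\mathcal X$.

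## 3 Model Identifiability with Generic Operators

### 3.1 Uniqueness with Few Measurements?

There are two settings in which $O(k)$ measurements suffice.

**Proposition 2.** *Let $k\ge1$ be an integer and $\mathcal X\in\mathcal C_k$.*

1. *Suppose $\mathcal X\subset\bigcup_\ell\mathcal V_\ell$. Almost every $A$ with $m>5k$ identifies $\mathcal X$ within the invariant subsets of $\bigcup_\ell\mathcal V_\ell$.*
2. *For almost every linear map $B:\mathcal V_{h-1}\to\mathbb R^{2k+1}$, the operator*
$$Ax=\Big(\textstyle\int x,\ BQx,\ BQT_1x,\dots,BQT_4x\Big),$$
*which depends only on $Px$ and has $10k+6$ rows, identifies $\mathcal X$ within all invariant sets.*

*Proof.* A fixed set of dimension less than $m$ contains no nonzero null vector of a generic operator with $m$ rows (Lemma 6).

For part 1, $T_wv$ is constant for all long words. Then $u_w\in\mathbb R\mathbf 1-P\mathcal X$, a set of dimension at most $k+1$, so $u_w=0$. If all four $u_{wi}$ vanish, then (2) makes $u_w$ a fixed linear function of five points of $P\mathcal X$, so again $u_w=0$. Backward induction gives $u_\emptyset=0$.

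For part 2, almost every $B$ is one-to-one on $Q\mathcal X$. By (2),
$$T_iu_w-Qu_{wi}=Qx_{wi}-QT_ix_w.$$
The left side lies in $\ker B$ and the right side lies in $Q\mathcal X-Q\mathcal X$, so both vanish. Thus $T_iP_{\ell+1}u_w=P_\ell u_{wi}$. The first row of $A$ gives $P_0u_w=0$ for all $w$, and induction on $\ell$ gives $u_w=0$. ∎

Like a delay embedding, the operator in part 2 measures a scene together with its transforms. Such operators form a set of measure zero.

### 3.2 Bounds for Generic Operators

A toy example shows what goes wrong without these restrictions.

**Example 3.1** (High-pass operator). Let $A^{\rm hp}x=(\int x,\ (P-Q)x)$, which has $3n/4+1$ rows. If $v\in\mathcal V_{h-1}$, every zoom of $v$ has the same measurements as a constant. Now perturb the operator slightly. The coarse content of $v$ leaks into the measurements, but a small amount of pixel-scale detail cancels the leak. That detail leaks in turn after a zoom, and is cancelled by still finer detail. The corrections converge, so the failure survives the perturbation.

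Our main theorem shows that, for a suitable model, this mechanism defeats almost every operator. It also shows that one more row removes every obstruction.

**Theorem 3.** *Let $k\ge1$ be an integer and $n\ge6k+5$.*

1. *If $m>3n/4+k$, then for each $\mathcal X\in\mathcal C_k$, almost every $A$ identifies $\mathcal X$ within all invariant sets.*
2. *There is a compact $\mathcal X_\star\in\mathcal C_k$ such that, if $m\le3n/4+k$, almost every $A$ fails to identify $\mathcal X_\star$ within $\mathcal C_k$.*
3. *If $m\le3n/4+1$, there is a nonempty open set of operators, each of which fails within $\mathcal C_k$ for every model satisfying A1 and A2.*

The proof is in Appendix B. The competing models have the form (1), and they are bounded whenever $\mathcal X$ is. Recovering $Px$ under a known model still needs only $m>2k$ generic measurements, so the whole extra cost comes from learning.

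The ambiguity also affects distributions. Mix any distribution with support $\mathcal X$ with atoms at the points $x_w$, or with atoms of the same weights at the points $T_wv$. The two mixtures have supports $\mathcal X$ and $\mathcal X'$ and the same measurement law. No number of samples can distinguish them.

## 4 Learning with a Gaussian Operator

Theorem 3 leaves open the possibility that a random operator works well for simpler models. In this section $A$ has independent standard Gaussian entries, and *with high probability* means with probability tending to one as $n\to\infty$.

### 4.1 Low-Dimensional Models

**Theorem 4.** *For each $k>2$ there is $c_k>0$ with the following property. If $m\le c_kn^{1-2/k}$, then with high probability $A$ fails within $\mathcal C_k$ simultaneously for all models satisfying A1 and A2.*

The proof is in Appendix C. It also shows that the bound persists if models must allow zooming out, meaning that each scene is a zoom of some scene in the model.

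### 4.2 Models with Finite Energy or Prescribed Smoothness

The group theorem of Tachella et al. [2023] excludes competing models of any dimension. For this form of uniqueness we can locate the Gaussian threshold. For $0\le s<1$, define the dyadic Sobolev space

$$\mathcal H^s=\Big\{x\in\mathcal H:\ \sum_\ell4^{s\ell}\|(P_{\ell+1}-P_\ell)x\|^2<\infty\Big\},$$

so that $\mathcal H^0=\mathcal H$. Let $n_\ell=3\cdot4^\ell$ be the number of Haar wavelets at level $\ell$, and put

$$m_s=\frac{\sum_{\ell<h}4^{-s\ell}n_\ell}{\sum_{\ell<h}4^{-s\ell}}.$$

Explicitly,

$$m_0=\frac{n-1}{\log_4n},\qquad m_s\sim\frac{3(1-4^{-s})}{4^{1-s}-1}\,n^{1-s}\quad(0<s<1).$$

**Theorem 5.** *Fix $0\le s<1$, $0<\varepsilon<1$ and an integer $\ell_0\ge0$. The following hold with high probability, with identification taken within the invariant subsets of $\mathcal H^s$.*

1. *If $m\le(1-\varepsilon)m_s$, then $A$ identifies no model $\mathcal X\subset\mathcal H^s$ that contains all constants and satisfies A1 with $k\le m_s/(4h)$.*
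2. *If $m\ge(1+\varepsilon)4^{s\ell_0}m_s$, then $A$ identifies every invariant model $\mathcal X\subset\mathcal V_{\ell_0}$.*

The proof is in Appendix D. For $s=0$, the two bounds meet for every closed invariant model of fixed resolution that contains the constants. One example is the set of sums of a constant and at most $k-1$ Haar wavelets of level below $\ell_0$, with arbitrary coefficients. For $s>0$, the bounds meet for the model of constants.

The scenes constructed for Theorem 4 lie in $\mathcal H^s$ for all $s<2/k$. By part 2, scenes of that smoothness cannot give a better exponent than $1-2/k$ for all models.

## 5 Conclusions and Future Work

The sensing theorem for compact cyclic groups does not extend to dyadic scale invariance. The rank condition needs one row and a designed operator needs $O(k)$ rows, but a generic operator needs more than $3n/4+k$ in the worst case.

Two questions remain open. We have not proved that the exponent in Theorem 4 is optimal against all $k$-dimensional competitors, since these need not be smooth. Our lower bounds also concern dyadic zooms alone, and they do not apply if the competitors must be shift-invariant as well.

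## References

- S. V. Astashkin and P. A. Terekhin. Sequences of dilations and translations equivalent to the Haar system in $L^p$-spaces. arXiv:2005.04648, 2020.
- K. R. Davidson, R. H. Levene, L. W. Marcoux and H. Radjavi. On the topological stable rank of non-selfadjoint operator algebras. *Math. Ann.* 341, 2008.
- K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- V. I. Filippov and P. Oswald. Representation in $L_p$ by series of translates and dilates of one function. *J. Approx. Theory* 82, 1995.
- M. T. Jury, R. T. W. Martin and E. Shamovich. Blaschke–singular–outer factorization of free non-commutative functions. arXiv:2001.04496, 2020.
- Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.
- T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.* 65, 1991.
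- J. Scanvic, M. Davies, P. Abry and J. Tachella. Scale-equivariant imaging: self-supervised learning for image super-resolution and deblurring. arXiv:2312.11232, 2023.
- J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR* 24(39), 2023.
- J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.

## Appendix A. Preliminaries for the Proofs

**Dimension counting.** Say that a subset of a Euclidean space has *dimension at most $D$* if it is a countable union of bounded sets of upper box-counting dimension at most $D$. These bounds add under products and are preserved by locally Lipschitz maps. Such a set has measure zero in any space of dimension greater than $D$. Under A1, $P\mathcal X$ has dimension at most $k$.

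**Lemma 6** (special case of Sauer et al., 1991, Lemmas 4.5 and 4.6). *Let $\mathcal U$ be a set of $n\times r$ matrices of rank $r$, of dimension at most $D<mr$. For almost every $A\in\mathbb R^{m\times n}$, no $U\in\mathcal U$ satisfies $AU=0$.*

**Haar coordinates.** Write $\bar x=\int x$. Let $\theta_w(x)\in\mathbb R^3$ be the coordinates of $(P_1-P_0)T_wx$ in the orthonormal Haar basis of $\mathcal V_1\ominus\mathcal V_0$. Then $\theta_{w'}(T_wx)=\theta_{ww'}(x)$. The orthonormal Haar coefficients at level $\ell$ form the vector

$$D_\ell(x)=\big(2^{-\ell}\theta_w(x)\big)_{|w|=\ell}\in\mathbb R^{n_\ell}.$$

In these coordinates

$$Ax=\bar x\,a+\sum_{\ell<h}A_\ell D_\ell(x),$$

where $a=A\mathbf 1$. If $A$ is Gaussian, so are the blocks $a,A_0,\dots,A_{h-1}$, and they are independent. We will use

$$\|D_\ell(x)\|\le\max_{|w|=\ell}\|\theta_w(x)\|,\qquad \|x-\bar x\mathbf 1\|_\infty\le2\sum_\ell\max_{|w|=\ell}\|\theta_w(x)\|.$$

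**Lemma 7.** *Let $\mathcal X\in\mathcal C_k$ contain $I=\{b\mathbf 1:|b-b_0|\le\eta\}$, where $\eta>0$. Put $\rho=4^{-1/k}$. Suppose that $\bar v=b_0$ and*

$$\|\theta_w(v)\|\le\epsilon\rho^{|w|}\quad\text{for all }w,\tag{3}$$

*where $\epsilon\le\eta(1-\rho)/2$. Then $\overline{T_wv}\,\mathbf 1\in I$ for all $w$, and the set $\mathcal X'$ in (1) belongs to $\mathcal C_k$.*

*Proof.* We have $\|v-b_0\mathbf 1\|_\infty\le\eta$, which gives the first claim. Likewise, $T_wv$ is within $\eta\rho^{|w|}$ of $\overline{T_wv}\,\mathbf 1$. So all but $O(\delta^{-k})$ of the added scenes lie within $\delta$ of $I\subset\mathcal X$. This gives the dimension bound. It also shows that the added scenes accumulate only in $I$, so $\mathcal X'$ is closed. ∎

**Gaussian matrices.** With probability at least $1-2e^{-\sigma^2/2}$, all singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt{\min(p,q)}+\sigma$ of $\sqrt{\max(p,q)}$ [Davidson and Szarek, 2001]. Taking $\sigma=\sqrt m$, an $m\times q$ Gaussian matrix $G$ satisfies

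$$\|G\|\le2\sqrt m+\sqrt q,\qquad\|GG^\top-qI\|\le4(m+\sqrt{mq})\tag{4}$$

with probability at least $1-2e^{-m/2}$.

The next lemma is a version of Kashin's representation [Lyubarskii and Vershynin, 2010] with a subspace constraint.

**Lemma 8.** *There is an absolute constant $K$ with the following property. Let $Z\subset\mathbb R^N$ be a fixed subspace of dimension at least $N/2$, and let $G$ be $m\times N$ Gaussian with $m=o(N)$. With probability tending to one, uniformly in $Z$, every $y\in\mathbb R^m$ equals $Gz$ for some $z\in Z$ with $\|z\|_\infty\le K\|y\|/N$.*

*Proof.* Let $\Omega=Z\cap[-1,1]^N$ and $\phi(g)=\max_{z\in\Omega}\langle g,z\rangle$. The function $\phi$ is $\sqrt N$-Lipschitz.

Every $d$-dimensional central section of $[-1,1]^N$ has volume at least $2^d$ [Vaaler, 1979]. By Urysohn's inequality, balls minimize mean width at a given volume. A ball of volume $2^d$ has radius of order $\sqrt d$. Hence $\mathbb E\phi(g)\ge c_0N$ for a standard Gaussian vector $g$ and an absolute $c_0\in(0,1)$. Gaussian concentration gives
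$$\Pr\{\phi(g)<c_0N/2\}\le e^{-c_0^2N/8}.$$

Apply this to $G^\top\zeta$ for all $\zeta$ in a $(c_0/12)$-net of the unit sphere, of size at most $(36/c_0)^m$. With high probability also $\|G\|\le3\sqrt N$. Then $\phi(G^\top\zeta)\ge c_0N/4$ for every unit vector $\zeta$. This is the support function of the convex set $G\Omega$, which therefore contains the ball of radius $c_0N/4$. ∎

## Appendix B. Proof of Theorem 3

**Part 1.** We may assume that $m<n$ and that $A$ has rank $m$. Suppose that some family of residuals has $u_\emptyset\ne0$.

As in the minimization of weighted automata, choose a maximal prefix-closed set of words $\mathcal B$ for which $U=(u_w)_{w\in\mathcal B}$ has independent columns. Since $AU=0$, its size $r$ satisfies

$$1\le r\le n-m\le R:=n/4-k-1.$$

Let $\partial\mathcal B$ be the set of words $wi\notin\mathcal B$ with $w\in\mathcal B$. It has $3r+1$ elements. By maximality,

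$$u_{w'}=\sum_{w\in\mathcal B}\lambda_{w'w}u_w\qquad(w'\in\partial\mathcal B).\tag{5}$$

A scene is a linear function of its four zooms. So (2), (5) and induction on $\ell$ express $U$ as a polynomial function of:

- the $4r+1$ points $Px_w\in P\mathcal X$, for $w\in\mathcal B\cup\partial\mathcal B$;
- the $(3r+1)r$ coefficients $\lambda_{w'w}$;
- the means $\bar u_w$, for $w\in\mathcal B$.

The means need no additional parameters. This is clear if they all vanish. Otherwise, fix $w_0\in\mathcal B$ with $\bar u_{w_0}\ne0$. Averaging (2) over $i$ at $\ell=0$ gives

$$\bar u_w=\tfrac14\sum_i(\bar u_{wi}+\bar x_{wi})-\bar x_w.$$

Working up the tree, the means on $\mathcal B$ are linear functions of the $\bar x_w$ and the means on $\partial\mathcal B$. For each $w'\in\partial\mathcal B$, we may therefore use $\bar u_{w'}$ as a parameter in place of

$$\lambda_{w'w_0}=\Big(\bar u_{w'}-\sum_{w\ne w_0}\lambda_{w'w}\bar u_w\Big)\Big/\bar u_{w_0}.$$

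Thus $U$ lies in the image of $(P\mathcal X)^{4r+1}\times\mathbb R^{(3r+1)r}$ under one of finitely many rational maps, each restricted to where its denominator is nonzero. None of these maps depends on $A$. The images have dimension at most $(4r+1)k+(3r+1)r$. By Lemma 6, almost every $A$ admits no such $U$, provided that

$$m>f(r):=4k+k/r+3r+1\qquad(1\le r\le R).$$

The assumption $n\ge6k+5$ gives $k<3R$. Hence both $f(1)=5k+4$ and $f(R)=3n/4+k-2+k/R$ are smaller than $3n/4+k+1\le m$. Since $f$ is convex, the condition holds for all $r$.

**Parts 2 and 3.** Put $\rho=4^{-1/k}$ and $\gamma=(\rho/2)^{h-1}/\sqrt h$. Let $F=\mathcal V_h\ominus\mathcal V_{h-1}$, which has dimension $3n/4$. Let $S$ be the span of the first $q$ Haar functions, ordered from coarse to fine and starting with $\mathbf 1$. We take $q=k$ in part 2 and $q=1$ in part 3. The space $S\subset\mathcal V_{h-1}$ is invariant.

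If $A$ maps $S\oplus F$ onto $\mathbb R^m$, there is a linear map $E:\mathcal V_{h-1}\ominus\mathcal V_0\to S\oplus F$ with

$$A(z+Ez)=0\quad\text{for all }z.$$

*The model for part 2.* For $J\ge1$, let $Y_J$ consist of the scenes in $\mathcal V_{h-1}$ with values in $\{2^{-J}j/J:\ j=-J,\dots,J\}$. Put $Y=\bigcup_JY_J$. This set is compact and invariant. Only polylogarithmically many of its points have norm above $\delta$, so it has box-counting dimension zero. Hence

$$\mathcal X_\star=\{x\in S:\|x\|_\infty\le1\}+Y$$

is a compact member of $\mathcal C_k$.

If $z\in\mathcal V_{h-1}$ and $2^{-J-1}<\|z\|_\infty\le2^{-J}$, then $z$ is within $2\|z\|_\infty/J$ of $Y_J$. Thus a nearest point $y(z)\in Y$ satisfies $\|z-y(z)\|=o(\|z\|)$ as $z\to0$. When $m\le3n/4+k$, almost every $A$ maps $S\oplus F$ onto $\mathbb R^m$. For each such $A$,

$$\|E(z-y(z))\|\le\gamma\|z\|\quad\text{for all sufficiently small }z.\tag{6}$$

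Take $b_0=0$ and $\eta=1$.

*The operators for part 3.* Deleting rows preserves failure and is an open map, so we may assume $m=3n/4+1$. Near $A^{\rm hp}$, the operator is invertible on $S\oplus F$. The map $E$ then depends continuously on $A$ and vanishes at $A^{\rm hp}$. So (6) holds with $y(z)=0$ on a neighborhood of $A^{\rm hp}$ that does not depend on the model. Given a model, choose $b_0$ and $\eta$ using A2.

*The ambiguous scene.* Fix a small $\epsilon>0$. Set $\bar v=b_0$, and choose the $\theta_w(v)$ with $|w|\le h-2$ arbitrarily subject to (3). We define level $j+h-1$ successively for $j=0,1,\dots$.

For $|w|=j$, the vector $z_w=(Q-P_0)T_wv$ is already determined, and $\|z_w\|\le\sqrt h\,\epsilon\rho^j$. Write

$$E(z_w-y(z_w))=s_w+f_w,\qquad s_w\in S,\ f_w\in F,$$

and set $(P-Q)T_wv=f_w$. Different words of length $j$ prescribe disjoint sets of coefficients, and together they prescribe the whole level. By (6), each new $\theta_{ww'}(v)$ has norm at most

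$$2^{h-1}\gamma\sqrt h\,\epsilon\rho^j=\epsilon\rho^{j+h-1}.$$

Thus (3) holds at all levels, and the coefficients define a bounded scene $v$.

Put $x_w=\overline{T_wv}\,\mathbf 1-s_w+y(z_w)$. Then

$$PT_wv-x_w=(z_w-y(z_w))+E(z_w-y(z_w))\in\ker A.$$

The vector $\overline{T_wv}\,\mathbf 1-s_w\in S$ is within $O(\epsilon)$ of $b_0\mathbf 1$, uniformly in $w$. For small $\epsilon$, every $x_w$ therefore belongs to the model, and $v\in\hat{\mathcal X}$.

Finally, $(Q-P_0)v$ was free in an open subset of a space of dimension $n/4-1>k$. So we can choose it such that $Pv\notin P\mathcal X$. By Lemma 7, the set (1) is the required competitor. ∎

## Appendix C. Proof of Theorem 4

Put $\rho=4^{-1/k}\in(1/2,1)$ and $N=n_{h-1}$. With $K$ from Lemma 8, choose $c_k$ and an integer $t\ge1$ such that

$$c_k=\Big(\frac{1-\rho}{8K}\Big)^2,\qquad\frac{2K(2\rho)^{-t}}{2\rho-1}\le\frac12.$$

Deleting rows preserves failure, so we may assume $m=\lfloor c_kn^{1-2/k}\rfloor$.

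Index $z\in\mathbb R^N$ by words of length $h-1$, with entries in $\mathbb R^3$. Let $z^{(w)}$ be the block of entries with prefix $w$, and define

$$Z=\{z:\ A_{h-1-|w|}\,z^{(w)}=0\text{ whenever }1\le|w|\le t\}.$$

Pixel-scale detail chosen in $Z$ stays invisible during the next $t$ zooms. The space $Z$ is independent of $A_{h-1}$ and has codimension at most $4^{t+1}m=o(N)$. With high probability, Lemma 8 applies to $A_{h-1}$ and $Z$, and (4) holds for every $A_\ell$. This event does not depend on the model.

Given a model, choose $b_0,\eta,\epsilon$ as in Lemma 7. Set $\bar v=b_0$ and $D_\ell(v)=0$ for $\ell\le h-2$. Choose $D_{h-1}(v)\in Z\cap\ker A_{h-1}$ small enough for (3). This subspace has dimension greater than $k$ for large $n$, so we can also arrange that $Pv\notin P\mathcal X$.

For $j=1,2,\dots$ and $|w|=j$, use Lemma 8 to choose $D_{h-1}(T_wv)\in Z$ with

$$A_{h-1}D_{h-1}(T_wv)=-y_w,\qquad y_w:=\sum_{\ell\le h-2}A_\ell D_\ell(T_wv).$$

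We check (3) by induction on $j$. The terms of $y_w$ with $\ell=h-1-i$ and $1\le i\le t$ vanish. Indeed, if $i\le j$, then $D_\ell(T_wv)$ is a multiple of a block of the vector in $Z$ chosen $i$ steps earlier. If $i>j$, it consists of coefficients of $v$ at a level below $h-1$, and these are zero. Therefore

$$\|y_w\|\le\epsilon\rho^j\sum_{\ell\le h-2-t}(2\sqrt m+2^{\ell+1})\rho^\ell\le2\epsilon\rho^j\Big(\frac{\sqrt m}{1-\rho}+\frac{(2\rho)^{h-1-t}}{2\rho-1}\Big).$$

Each new coefficient satisfies

$$\|\theta_{ww'}(v)\|\le\frac{2^{h-1}\sqrt3\,K\|y_w\|}{N}\le\epsilon\rho^{j+h-1}\Big(\frac{2K\sqrt m}{(1-\rho)(2\rho)^{h-1}}+\frac{2K(2\rho)^{-t}}{2\rho-1}\Big).$$

Since $(2\rho)^{h-1}\ge\frac12n^{1/2-1/k}$, both terms in the last bracket are at most $1/2$. This proves (3).

By construction, $AT_wv=A(\overline{T_wv}\,\mathbf 1)$ for every $w$. Lemma 7 now gives $v\in\hat{\mathcal X}$ and $\mathcal X'\in\mathcal C_k$.

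To allow zooming out, also add the scenes $v^{(j)}$, $j\ge1$, that equal a rescaled copy of $v$ on a corner square of side $2^{-j}$ and equal $b_0$ elsewhere. The four zooms of $v^{(j)}$ are $v^{(j-1)}$ and three copies of $b_0\mathbf 1$, where $v^{(0)}=v$. Since $Qv=b_0\mathbf 1$, we have $Pv^{(j)}=b_0\mathbf 1$. These scenes converge geometrically to $b_0\mathbf 1$, so they change neither the measurement set nor the dimension. ∎

## Appendix D. Proof of Theorem 5

By monotonicity in the number of rows, we may take $m$ to be the integer closest to the stated bound that satisfies it. Thus $m\asymp m_s$. Put

$$\beta_\ell=2^{-s\ell},\qquad\Sigma_0=\sum_{\ell<h}\beta_\ell^2,\qquad\Sigma_1=\sum_{\ell<h}\beta_\ell^2n_\ell=m_s\Sigma_0,\qquad L=\lfloor\log_4(m_s/h)\rfloor.$$

Then $L\to\infty$ and $4^L=o(m)$. Moreover, $\tau=\sum_{L\le\ell<h}\beta_\ell$ satisfies $\tau^2=o(\Sigma_0)$. For $s=0$ this holds because $\tau=O(\log h)$ and $\Sigma_0=h$. For $s>0$ it holds because $\tau\to0$.

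Up to its mean, a scene $v\in\mathcal H^s$ corresponds to the square-summable sequence $c_w=2^{(s-1)|w|}\theta_w(v)$. Define bounded operators on such sequences by

$$(\mathbf A_\ell c)_w=\beta_\ell A_\ell\,(c_{ww'})_{|w'|=\ell}=2^{(s-1)|w|}A_\ell D_\ell(T_wv).$$

Split their sum into a coarse part $\mathbf C=\sum_{\ell<L}\mathbf A_\ell$ and a fine part $\mathbf F=\sum_{L\le\ell<h}\mathbf A_\ell$. The operator $\mathbf F$ involves only the $c_w$ with $|w|\ge L$. As in Rouché's theorem, the outcome depends on which part dominates.

**The coarse part.** The restriction of $A$ to $\mathcal V_L$ has $4^L=o(m)$ columns. So, with high probability,

$$\|Ax\|^2=(1+o(1))\,m\|x\|^2\quad\text{uniformly on }\mathcal V_L.\tag{7}$$

Summing over words gives $\|\mathbf C\|^2\le(1+o(1))\,m\Sigma_0$.

**The fine part.** We claim that, with high probability,

$$\|\mathbf F\mathbf F^*-\Sigma_1I\|=o(\Sigma_1).\tag{8}$$

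For $\ell\ge\ell'$, the operator $\mathbf A_\ell\mathbf A_{\ell'}^*$ acts on disjoint blocks as

$$\beta_\ell\beta_{\ell'}\,A_\ell\,(I_{4^{\ell-\ell'}}\otimes A_{\ell'}^\top).$$

The case $\ell=\ell'$ is covered by (4). For $\ell>\ell'$, the last factor has rank at most $q=4^{\ell-\ell'}\min(m,n_{\ell'})$ and, by (4), norm at most $3\sqrt{\max(m,n_{\ell'})}$. Conditionally on $A_{\ell'}$, the restriction of $A_\ell$ to the range of this factor is Gaussian, so its norm is at most $2\sqrt m+\sqrt q$. Since $q\max(m,n_{\ell'})=mn_\ell$, we obtain

$$\|\mathbf A_\ell\mathbf A_{\ell'}^*\|\le9\beta_\ell\beta_{\ell'}(m+\sqrt{mn_\ell}).$$

These $O(h^2)$ estimates hold together with probability $1-O(h^2e^{-m/2})$.

The sequence $\beta_\ell\sqrt{n_\ell}$ grows geometrically because $s<1$, so its sum is $O(\sqrt{\Sigma_1})$. The total error is therefore

$$O\big(m\tau^2+\tau\sqrt{m\Sigma_1}\big)=o(\Sigma_1).$$

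The main terms add up to $\sum_{L\le\ell<h}\beta_\ell^2n_\ell=\Sigma_1-O(4^L)$. This proves (8).

**Part 1.** Let $\mathbf F^\dagger=\mathbf F^*(\mathbf F\mathbf F^*)^{-1}$. Then

$$\|\mathbf F^\dagger\mathbf C\|^2\le(1+o(1))\,m/m_s<1.$$

Given any sequence $c^0$ supported on $|w|<L$, put $c=(I+\mathbf F^\dagger\mathbf C)^{-1}c^0$. Then $(\mathbf F+\mathbf C)c=\mathbf Fc^0=0$. Also, $c-c^0$ lies in the range of $\mathbf F^*$, so it vanishes on $|w|<L$.

With any choice of mean, $c$ defines a scene $v\in\mathcal H^s$ such that $AT_wv=A(\overline{T_wv}\,\mathbf 1)$ for all $w$. Hence $v\in\hat{\mathcal X}$, and $P_Lv$ can be any element of $\mathcal V_L$. Since $4^L>m_s/(4h)\ge k$, we can choose $P_Lv\notin P_L\mathcal X$. The set (1) is then a competitor.

**Part 2.** Let $v\in\hat{\mathcal X}\cap\mathcal H^s$, and choose $x_w\in\mathcal X\subset\mathcal V_{\ell_0}$ with $AT_wv=Ax_w$. For $L>\ell_0$,

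$$A(P-P_L)T_wv=-A(P_LT_wv-x_w).$$

By (7), the right side has squared norm at least

$$(1-o(1))\,m\sum_{\ell_0\le\ell<L}\|D_\ell(T_wv)\|^2.$$

Multiply by $4^{(s-1)|w|}$ and sum over $w$. Put $e=\sum_{|w|\ge L}\|c_w\|^2<\infty$. Since $\sum_{\ell_0\le\ell<L}\beta_\ell^2=(1-o(1))4^{-s\ell_0}\Sigma_0$, we obtain

$$(1-o(1))\,m\,4^{-s\ell_0}\Sigma_0\,e\le\|\mathbf Fc\|^2\le(1+o(1))\,\Sigma_1e,$$

where the upper bound comes from (8). The assumption on $m$ forces $e=0$, so $v\in\mathcal V_L$. By (7), $A$ is one-to-one on $\mathcal V_L$, and therefore $v=x_\emptyset$. ∎
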